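# Exactly Minimax Regression with Contaminated Responses in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators are usually tuned to a guessed fraction of outliers, and pay for the guess in efficiency. We find the smallest error that any estimator can guarantee when sampling error and contamination are of the same order, and show that no guess is needed to attain it. The model has $k$ uncontaminated normal predictors and normal errors. With probability $\epsilon$, a response is drawn instead from an arbitrary distribution that may depend on its predictors. If $k\to\infty$, $k/n\to0$ and $\epsilon/\sqrt{k/n}\to r<\infty$, the minimax standardized squared error is asymptotically $R(r)k/n$, where $R$ is given by a variational formula. One randomized estimator attains this error for every $r$, without knowing $\epsilon$, the error scale or the predictor covariance. It is fully efficient when there are no outliers and has the maximum finite-sample breakdown point. It takes exponential time to compute. We also obtain the sharp behavior of $R$ at zero and at infinity.

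**Key Words:** Asymptotic efficiency; Breakdown point; Exponential tilting; Gross-error model; Minimax risk; Robust regression; Spiked tensor model.

## 1 Introduction

Ordinary least squares (OLS) sets the standard of efficiency when regression errors are normal, yet one gross error can carry it arbitrarily far. The estimators of Yohai (1987) and Gervini and Yohai (2002) combine a breakdown point of 1/2 with high or full asymptotic efficiency. Bondell and Stefanski (2013) asked that efficiency and resistance both hold at the sample size in hand. Their two-stage exponential tilting estimator has maximum breakdown point, and in their simulations it stays efficient even with many predictors. They left open its maximum bias and a better way to tune it. Maronna and Yohai (2015) then found by simulation that its efficiency comes with a large worst-case error.

A basic question lies behind these comparisons. With $n$ observations, $k$ coefficients and a fraction $\epsilon$ of outliers, what is the least error that an estimator can guarantee? And can one estimator guarantee it for every $\epsilon$, including zero?

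Existing answers are of two kinds. The first kind is exact but is mainly confined to M-estimators and their relatives. For fixed $k$ and shrinking neighborhoods, see Huber (1983), Bickel (1984) and Rieder (1994). The optimal tuning there depends on $\epsilon$, and not knowing it has a cost (Rieder, Kohl, and Ruckdeschel, 2008). Donoho and Montanari (2015) found the minimax tuning of Huber's estimator when $k/n$ has a positive limit.

The second kind covers all estimators, but only up to constant factors. Gao (2020), following Chen, Gao, and Ren (2018), obtained the order $k/n+\epsilon^2$ when both predictors and responses are contaminated. Diakonikolas, Gao, Kane, Pensia, and Xie (2026) determined the optimal order when only the responses are contaminated.

We give an exact answer over all estimators, for normal predictors and errors with contaminated responses. We assume that $k\to\infty$, $k/n\to0$ and $\epsilon\approx r\sqrt{k/n}$. This is the range in which neither sampling error nor contamination can be neglected. The minimax error is $R(r)k/n$, with $R$ defined in (5), and one estimator attains it for all $r$.

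The least favorable contaminations act through a few unknown directions in predictor space, as do the hard instances of Diakonikolas, Kane, and Stewart (2017). The bias they cause can be removed only to the extent that these directions can be learned. Learning them is asymptotically a spiked tensor problem (Lesieur et al., 2017), and we use the free energy formula of Chen, Mourrat, and Xia (2022) for such problems. Our main task is to show that arbitrary contamination is no worse, and that its form need not be known. To do so we tilt a distribution on directions, sample a long list of bias corrections from it, and select one on held-out data.

Section 2 states the problem and defines $R$. Section 3 constructs the estimator, and Section 4 treats its breakdown point. The main results are in Section 5, and Section 6 concludes. Proofs are in the appendix.

## 2 Formulation of the Problem

### 2.1 Model and Loss

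The pairs $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of $(x,y)$, where
$$
x\sim\mathcal N_k(0,\Sigma),\qquad y=x^T\beta+\sigma e,\qquad e\mid x\sim(1-\epsilon)\,\mathcal N(0,1)+\epsilon\,Q(\cdot\mid x).\tag{1}
$$
Let $\mathcal P(\epsilon)$ be the family of all such models, with $\beta$, $\sigma>0$, $\Sigma\succ0$ and the conditional distribution $Q$ unrestricted. The outliers may thus be asymmetric, heteroscedastic or heavy-tailed. Put $\kappa=\sqrt{k/n}$. The loss of an estimator $T$ is
$$
\ell(T)=\frac{(T-\beta)^T\Sigma\,(T-\beta)}{\kappa^2\sigma^2}.
$$
Our asymptotic results use the following assumptions.

**(A1)** $k\to\infty$ and $k/n\to0$.

**(A2)** $\epsilon/\kappa\to r\in[0,\infty)$.

Under (A1) with $\epsilon=0$, the loss of OLS tends to 1 in probability. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### 2.2 The Variational Formula

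A *template* is a bounded measurable function $g(e,u)\ge0$ on $\mathbb R\times\mathbb R^m$, for some $m\ge1$. Expectations of templates, the inner product $(\cdot,\cdot)$ and the $L^2$ norm $\|\cdot\|$ refer to independent standard normal arguments. The *mass* of $g$ is $\sup_uE(g\mid u)$.

A *frame* is a $k\times m$ matrix $V$ with orthonormal columns, and $dV$ is the uniform distribution on frames. For a function $F(e,u)$ we write $F_V(e,x)=F(e,V^Tx)$.

When $\Sigma=I$, a template of mass at most $r$ and a frame define a member of $\mathcal P(r\kappa)$. Its error density is $\varphi(e)[1+\kappa\{g-E(g\mid u)\}]$, evaluated at $u=V^Tx$. Define
$$
b_g=E(g\,e\,u),\qquad f_g=g-E(g\mid e)-E(g\mid u)+Eg-e\,b_g^Tu.\tag{2}
$$
This contamination shifts OLS by $\kappa\sigma Vb_g$. The function $f_g$ is the part of it that carries information about $V$ and cannot be mistaken for a change in $\beta$.

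Let $\xi_g(M)=E\{f_g(e,u)f_g(e,u')\}$, where $u$ and $u'$ are jointly normal, each standard, with cross-covariance $M$. For symmetric $M$ with $0\preceq M\prec I$, put
$$
J_g(M)=\xi_g(M)+\operatorname{tr}M+\log\det(I-M).\tag{3}
$$
The maximizers of $J_g$ form a nonempty compact set. Define
$$
v(g)=\min\{b_g^T(I-M)b_g:\ M\text{ maximizes }J_g\},\tag{4}
$$
$$
R(r)=1+\sup\{v(g):\ g\text{ is a template of any dimension with mass at most }r\}.\tag{5}
$$
Informally, the maximizing $M$ measures how much of $V$ can be learned. Then $v(g)$ is the squared bias that cannot be removed.

## 3 Formulation of the Estimator

We first construct an estimator $T_{\eta,\bar r}$ for a tolerance $\eta\in(0,1/4]$ and a bound $\epsilon\le\bar r\kappa$, where $\bar r\ge1$. Section 3.4 removes both constants.

Split the data into a pilot sample and a validation sample, each of size $\lceil\eta n\rceil$, and a main sample of the remaining size $n_1$. Put $\kappa_1=\sqrt{k/n_1}$.

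### 3.1 Preliminary Fit

From the pilot sample compute three quantities:

- the deepest regression $\widetilde\beta$ (Rousseeuw and Hubert, 1999);
- the second-moment matrix $\widetilde\Sigma$ of the predictors;
- the median absolute residual divided by $\Phi^{-1}(3/4)$, denoted $\widetilde\sigma$.

If $\widetilde\Sigma$ is singular or $\widetilde\sigma=0$, return $\widetilde\beta$. Otherwise let $s=\widetilde\sigma(1+\eta^2)^{1/2}$, draw independent standard normal $\zeta_i$, and transform the other observations to
$$
\widetilde x_i=\widetilde\Sigma^{-1/2}x_i,\qquad z_i=(y_i-x_i^T\widetilde\beta+\eta\widetilde\sigma\zeta_i)/s.
$$
The regression coefficient of the transformed data is $\Delta=\widetilde\Sigma^{1/2}(\beta-\widetilde\beta)/s$.

Gao (2020) shows that the deepest regression has standardized squared error $O(k/n+\epsilon^2)$, with probability at least $1-e^{-ck}$, whenever $k/n+\epsilon^2$ is small. Combine this with the usual bound for a Wishart matrix and the Vapnik–Chervonenkis inequality for slabs. We obtain a constant $K=K(\eta,\bar r)\ge1$ such that
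$$
|\Delta|\le K\kappa,\qquad\|\widetilde\Sigma^{-1/2}\Sigma\,\widetilde\Sigma^{-1/2}-I\|_{\rm op}\le K\kappa,\qquad|\sigma/\widetilde\sigma-1|\le K\kappa.\tag{6}
$$
Under (A1), these bounds hold with probability tending to one, uniformly over $\mathcal P(\bar r\kappa)$.

The remaining constants are
$$
t=64K\bar r/\eta,\qquad a=2\varphi(t)\sqrt{2/\pi},\qquad\delta=\eta^3a^2/(1024K^2).
$$
For $\tau\ge1$, let
$$
B=\bar r\tau,\quad N=\lceil B^2/\eta\rceil,\quad\omega=E\{e^2\,1(|e|>\tau)\},\quad\delta_*=\min\{\delta,\ \eta^2/(16B^2)\},
$$
with $e$ standard normal. Since $\omega$ decays faster than any power of $\tau$, we can fix $\tau$ so that
$$
32KN^2B^2\omega\le\delta_*.\tag{7}
$$
Put $\psi(e)=e\,1(|e|\le\tau)$.

### 3.2 Exponential Tilting of Directions

Call a function *flat* if it does not depend on $e$ in the region $|e|>\tau$. For each $m$ and each rational $\rho\in[0,\bar r]$, consider the flat templates with $E(g\mid u)\equiv\rho$. Those that are Lipschitz in $u$, uniformly in $e$, are $L^2$-dense among them, by Ornstein–Uhlenbeck smoothing in $u$. Choose a countable dense set of these Lipschitz templates for each $(m,\rho)$, and enumerate the union as $\mathcal T$. Every $g\in\mathcal T$ has $|b_g|\le B$.

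For each of the first $k$ members $g$ of $\mathcal T$ whose dimension is at most $k$, define
$$
F(e,u)=g(e,u)-E(g\mid e)-\psi(e)\,b_g^Tu,\qquad
\mu_g(dV)\propto\exp\Big\{\kappa_1\sum_{\rm main}F(z_i,V^T\widetilde x_i)\Big\}\,dV.\tag{8}
$$
Draw $V^1,\dots,V^N$ independently from $\mu_g$, and form the candidate
$$
\theta=U-\frac{\kappa_1}{N}\sum_{l=1}^NV^lb_g,\qquad\text{where}\quad U=\frac1{n_1}\sum_{\rm main}\psi(z_i)\,\widetilde x_i.\tag{9}
$$
Repeat this $\lceil e^{\delta k}\rceil$ times for each $g$. Add the candidate $\theta=0$, and discard every candidate with $|\theta|>2K\kappa$.

### 3.3 Validation

For a unit vector $d$, let $\widehat D(d)$ be the average over the validation sample of
$$
a^{-1}\operatorname{sign}(z_i)\,\operatorname{sign}(d^T\widetilde x_i)\,1(|d^T\widetilde x_i|>t).
$$
This estimates $d^T\Delta$. Using only large values of the predictor reduces the effect of contamination, in the spirit of the truncated depth of Diakonikolas et al. (2026).

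Let $\widehat\theta$ be the candidate that minimizes $|\theta|^2-2|\theta|\widehat D(\theta/|\theta|)$, where the criterion is zero at $\theta=0$. Set
$$
T_{\eta,\bar r}=\widetilde\beta+s\,\widetilde\Sigma^{-1/2}\widehat\theta .
$$

### 3.4 Proposed Estimator

Let $C_0$ be the absolute constant of Proposition 1 in the appendix. Let $j=j(n,k)$ be the largest integer in $[4,k]$ such that
$$
P\{\ell(T_{1/j,\,j})>(1+C_0/j)\,R(\epsilon/\kappa)\}\le1/j\quad\text{for all }\epsilon\le\min(j\kappa,1)\text{ and }P\in\mathcal P(\epsilon).\tag{10}
$$
Take $j=4$ if there is no such integer. The choice depends only on $n$ and $k$. Put $T=T_{1/j,\,j}$, with $T=0$ if the sample is too small to split.

Let $n_{\rm G}=\lfloor(n+k+1)/2\rfloor$, and let $S(\beta)$ be the $n_{\rm G}$th smallest absolute residual from $\beta$. Let $\beta_S$ minimize $S$ (Rousseeuw, 1984). The proposed estimator is
$$
\widehat\beta=T\ \text{ if }S(T)\le20\,S(\beta_S),\qquad\widehat\beta=\beta_S\ \text{ otherwise.}\tag{11}
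$$

## 4 Breakdown

The last step protects against arbitrary replacement of observations, including leverage points. Partition the data into a fixed set $\mathcal G$ of $n_{\rm G}$ points and a set $\mathcal C$ of $n-n_{\rm G}$ points that vary freely. We assume:

**(FB)** Any $k$ of the predictor vectors in $\mathcal G$ are linearly independent.

**THEOREM 1 (HIGH BREAKDOWN).** *Under (FB), $|\widehat\beta|$ is bounded over all choices of $\mathcal C$ and all outcomes of the randomization.*

No regression equivariant estimator tolerates more replacements. The same number is attained by Bondell and Stefanski (2013).

## 5 Minimaxity and Efficiency

### 5.1 The Minimax Risk

All $n$ responses are outliers with positive probability when $\epsilon>0$. As is customary, we therefore truncate the loss before taking expectations.

**THEOREM 2 (LOWER BOUND).** *Under (A1) and (A2),*
$$
\lim_{L\to\infty}\ \liminf\ \inf_T\ \sup_{P\in\mathcal P(\epsilon)}E\min\{\ell(T),L\}\ \ge\ R(r).
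$$
*The infimum is over all estimators, including randomized ones and those that know $\epsilon$, $\sigma$ and $\Sigma$.*

**THEOREM 3 (SIMULTANEOUS MINIMAXITY).** *Under (A1) and (A2), for every $\alpha>0$,*
$$
\sup_{P\in\mathcal P(\epsilon)}P\{\ell(\widehat\beta)>R(r)+\alpha\}\to0.
$$

Together the theorems identify $R(r)$ as the asymptotic minimax risk. The estimator does not depend on $\epsilon$, so it is minimax for every $r$ at once. Because $R(0)=1$, it matches the limiting loss of OLS when there are no outliers. Under (1), (A1) and (A2), ignorance of the contamination level has no asymptotic cost.

### 5.2 Light and Heavy Contamination

**THEOREM 4 (SHAPE OF THE RISK).** *The function $R$ is finite, continuous and nondecreasing on $[0,\infty)$, and*
$$
R(r)-1\sim\frac8\pi\,r^2\log\frac1r\quad(r\to0),\qquad\qquad R(r)\sim\frac{\pi r^2}{8\log r}\quad(r\to\infty).
$$

For comparison, suppose an estimator has the usual M-estimator expansion
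$$
T-\beta=\sigma\Sigma^{-1}n^{-1}\sum_i\chi(e_i)x_i+o_P(\kappa\sigma)
$$
in the $\Sigma$-norm throughout $\mathcal P(\epsilon)$. Here $\chi$ is odd and bounded, and $E\{e\chi(e)\}=1$. The worst limiting loss is then
$$
E\chi^2+(2/\pi)\,r^2\sup\chi^2,
$$
approached by placing the outliers where $\chi(e)\operatorname{sign}(x_1)$ is largest.

Huber's function with corner $2\{\log(1/r)\}^{1/2}$ reproduces the first expansion in Theorem 4. On the other hand, $1\le\sqrt{2/\pi}\,\sup|\chi|$, so the worst loss is always at least $1+r^2$. Such estimators are nearly optimal for light contamination if they are tuned correctly. For large $r$, they miss the minimax risk by a factor of at least $\{8/\pi+o(1)\}\log r$, however they are tuned.

## 6 Conclusion

For normal regression with contaminated responses, in the range (A1)–(A2), the best possible guarantee can be stated exactly. A single estimator achieves it at every contamination level, together with full efficiency and maximum breakdown point.

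The results have several limits.

- The estimator takes exponential time, and (10) gives no rate of convergence. The statistical query bounds of Diakonikolas et al. (2026) suggest that a large computational cost is unavoidable when $r$ is large.
- We do not know whether templates with $m=1$ suffice in (5).
- If the predictors may also be contaminated, $R(r)$ is only a lower bound. In that model $\beta$ is not identifiable, and the validation step fails.
- The case in which $k/n$ has a positive limit is not covered.

## 7 Appendix

### 7.1 High Breakdown: Proof of Theorem 1

By (11), $S(\widehat\beta)\le20\,S(0)\le20\max_{\mathcal G}|y_i|$. At least $n_{\rm G}$ absolute residuals obey this bound, and at least $2n_{\rm G}-n\ge k$ of them belong to $\mathcal G$. By (FB), each of the finitely many sets of $k$ points of $\mathcal G$ confines $\widehat\beta$ to a bounded set. ●

### 7.2 Free Energies

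The first lemma is Lindeberg's replacement argument; compare Korada and Montanari (2011). Let $\pi$ be a finite nonzero measure. Let $X$ be a jointly measurable random function on its space, with bounded mean and
$$
\sup_\vartheta E\exp\{|X(\vartheta)-EX(\vartheta)|/K_0\}\le2.
$$
For independent copies $X_i$, put $\Lambda(X)=\log\int\exp(\kappa\sum_{i=1}^nX_i)\,d\pi$.

**LEMMA 1.** *Let $X$ and $X'$ be two such functions. There is $C=C(K_0)$ such that, for $\kappa\le1/C$, we have $\operatorname{Var}\Lambda(X)\le Ck$ and*
$$
|E\Lambda(X)-E\Lambda(X')|\le k\big\{\kappa^{-1}\sup|EX-EX'|+\sup|\operatorname{Cov}_X-\operatorname{Cov}_{X'}|+C\kappa\big\}.
$$

*Proof.* Changing the mean changes $\Lambda$ by at most $n\kappa\sup|EX-EX'|$, which is the first term. We may then absorb the common mean into $\pi$ and take both functions centered.

Replace $X_i$ by $X_i'$ one index at a time. The $i$th term contributes $\log\langle e^{\kappa X_i}\rangle$, where $\langle\cdot\rangle$ is a probability measure independent of $X_i$. Taylor's formula gives
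$$
\log\langle e^{\kappa X}\rangle=\kappa\langle X\rangle+\tfrac12\kappa^2\big(\langle X^2\rangle-\langle X\rangle^2\big)+O\big(\kappa^3\langle|X|^3e^{\kappa|X|}\rangle\langle e^{\kappa|X|}\rangle\big).
$$
In expectation, the first term vanishes, the second depends only on the covariance, and the third is $O(\kappa^3)$. Summing over $i$ and using $n\kappa^2=k$ proves the comparison.

Finally, $\kappa\langle X\rangle\le\log\langle e^{\kappa X}\rangle\le\langle e^{\kappa X}-1\rangle$. Each contribution thus has second moment $O(\kappa^2)$, and the Efron–Stein inequality bounds the variance. ●

A Gaussian process with mean $k\mathsf m$ and covariance $k\mathsf c$ is covered by taking $X$ Gaussian with mean $\kappa\mathsf m$ and covariance $\mathsf c$. When two Gaussian processes are compared, $n$ is arbitrary and the term $C\kappa$ can be dropped.

A *kernel* is a function
$$
\xi(M)=\sum_la_l^TM^{\otimes j_l}a_l,\qquad\sum_l|a_l|^2<\infty .
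$$
By Hermite expansion, each $f\in L^2$ has a kernel with $(f_V,f_{V'})=\xi(V^TV')$. The kernel of $f_g$ is $\xi_g$. Define $J$ from $\xi$ as in (3).

In the *Gaussian experiment* with kernel $\xi$, a frame $V_*$ is drawn uniformly, and each $\sqrt k\,V_*^{\otimes j_l}a_l$ is observed in independent standard normal noise. The posterior is proportional to $e^{G(V)}dV$. Given $V_*$, the process $G$ is Gaussian with mean $k\xi(V_*^TV)$ and covariance $k\xi(V^TV')$. By rotation invariance, we may regard $V_*$ as fixed.

We use the following result of Chen, Mourrat, and Xia (2022, Theorem 1.1). Let $\mathbf X$ be a random $d\times q$ matrix with $|\mathbf X|_F^2\le dq$. Let $\mathbf A$ be a fixed matrix with $q^p$ rows, and put $H(\mathbf Q)=\operatorname{tr}(\mathbf A^T\mathbf Q^{\otimes p}\mathbf A)$. For $t\ge0$ and $\Gamma\succeq0$, observe
$$
(2t/d^{p-1})^{1/2}\,\mathbf X^{\otimes p}\mathbf A\qquad\text{and}\qquad\mathbf X(2\Gamma)^{1/2}
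$$
in independent standard normal noise. Let $\mathcal F_d(t,\Gamma)$ be $d^{-1}$ times the logarithm of the marginal likelihood ratio against pure noise. Suppose that, as $d\to\infty$:

- $E\mathcal F_d(0,\cdot)$ converges pointwise to a $C^1$ function $\Psi$;
- $E\sup|\mathcal F_d-E\mathcal F_d|^2\to0$, where the supremum is over any compact set.

Then
$$
E\mathcal F_d(t,0)\to\sup_{\mathbf Q\succeq0}\ \inf_{\Gamma\succeq0}\ \{\Psi(\Gamma)-\operatorname{tr}(\Gamma\mathbf Q)+tH(\mathbf Q)\}.\tag{12}
$$

**LEMMA 2.** *In the Gaussian experiment, $(2/k)\,E\log\int e^{G}dV\to\xi(I)+\max J$ as $k\to\infty$.*

*Proof.* By Lemma 1 we may assume that the kernel has finitely many terms, of degree at most $p$. Take $d=k+1$, $q=m+1$ and $\mathbf X=\sqrt d\,\operatorname{diag}(V_*,1)$. Form the columns of $\mathbf A$ by padding each $a_l$ with tensor powers of the last basis vector. Then $H(\operatorname{diag}(M,1))=\xi(M)$. It remains to check the two hypotheses and to evaluate (12) at $t=1/2$.

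Given $\mathbf X$, the law of $\mathcal F_d$ does not depend on $\mathbf X$, and its variance is $O(1/d)$ by Lemma 1. On compact sets, $\mathcal F_d$ is Lipschitz in $(\sqrt t,\sqrt\Gamma)$. The Lipschitz constant is bounded in $L^2$, by Dudley's bound for the noise processes indexed by frames. This gives the second hypothesis.

For the first, write a standard normal $k\times m$ matrix as $\sqrt k\,V_*\mathbf S$. Here $\mathbf S$ is symmetric, is independent of $V_*$, and satisfies $E|\mathbf S-I|_F^2=O(1/k)$. Multiply this matrix by $(2\Gamma^\circ)^{1/2}$ and observe it in standard normal noise. The mutual information is $(k/2)\log\det(I+2\Gamma^\circ)$.

The information about $\mathbf S$ is $O(1)$, by convexity of relative entropy. By Lemma 1, the conditional information about $V_*$ changes by $o(k)$ when $\mathbf S$ is replaced by $I$. Hence, with $\Gamma^\circ$ the leading $m\times m$ block of $\Gamma$,
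$$
\begin{aligned}
\Psi(\Gamma)&=\operatorname{tr}\Gamma-\tfrac12\log\det(I+2\Gamma^\circ)\\
&=\max_{0\preceq M\prec I}\big[\operatorname{tr}\{\Gamma\operatorname{diag}(M,1)\}+\tfrac12\{\operatorname{tr}M+\log\det(I-M)\}\big].
\end{aligned}
$$
By the minimax theorem, $\inf_\Gamma\{\Psi(\Gamma)-\operatorname{tr}(\Gamma\mathbf Q)\}$ is the supremum of $\frac12\{\operatorname{tr}M+\log\det(I-M)\}$ over those $M$ with $\operatorname{diag}(M,1)\succeq\mathbf Q$. Since $H$ is increasing on the positive semidefinite cone, (12) equals $\frac12\max J$. The term $\xi(I)$ comes from the normalization of the likelihood. ●

We next add side information. Consider any experiment about a uniform frame $V_*$, with posterior average $\langle\cdot\rangle$. Fix a vector $c$, and observe in addition $Y_\gamma=\sqrt{\gamma k}\,V_*c+Z_0$, with $Z_0$ standard normal. Let $\operatorname{mmse}(\gamma)$ be the Bayes risk for estimating $V_*c$, and put
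$$
D_k(\gamma)=\frac2k\,E\log\big\langle\exp\{\sqrt{\gamma k}\,Y_\gamma^TVc-\gamma k|c|^2/2\}\big\rangle .
$$
The identity of Guo, Shamai, and Verdú (2005) gives $D_k'(\gamma)=|c|^2-\operatorname{mmse}(\gamma)$. Since $\operatorname{mmse}$ is nonincreasing,
$$
\operatorname{mmse}(\gamma)\le|c|^2-D_k(\gamma)/\gamma\le\operatorname{mmse}(0).\tag{13}
$$
In the Gaussian experiment, the side information adds $\gamma c^TMc$ to the kernel. Lemma 2 therefore gives
$$
D_k(\gamma)\to D(\gamma)=\max_M\{J(M)+\gamma c^TMc\}-\max J.\tag{14}
$$
By convexity and compactness, as $\gamma\downarrow0$,
$$
D(\gamma)/\gamma\ \downarrow\ \max\{c^TMc:\ M\text{ maximizes }J\}.\tag{15}
$$

**LEMMA 3.** *Let $g$ be a template with $|b_g|\le B$, and let $N\ge B^2/\eta$. Define*
$$
\mathcal B=\Big\{(V^1,\dots,V^N):\ \Big|V_*b_g-N^{-1}\sum_lV^lb_g\Big|^2\le v(g)+2\eta\Big\}.
$$
*In the Gaussian experiment with kernel $\xi_g$, the probability $p_k$ of $\mathcal B$ under the $N$-fold product of the posterior satisfies $k^{-1}E\log p_k\to0$.*

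*Proof.* Fix $\gamma>0$ and take $c=b_g$. By (13)–(15), $\operatorname{mmse}(\gamma)\le v(g)+o(1)$.

Draw the $V^l$ from the posterior that includes $Y_\gamma$. Given the data, they and $V_*$ are independent and identically distributed. The squared distance in the definition of $\mathcal B$ thus has mean
$$
(1+1/N)\operatorname{mmse}(\gamma)\le v(g)+\eta+o(1).
$$
By Markov's inequality, there is $p_0>0$ such that, with probability at least $p_0$, this product posterior gives $\mathcal B$ probability at least $p_0$.

With probability tending to one, $|Z_0|\le2\sqrt k$. In that case $|\sqrt{\gamma k}\,Y_\gamma^TVc|\le k(\gamma B^2+2\sqrt\gamma B)$ for every $V$. So, with probability at least $p_0/2$,
$$
p_k\ge p_0\exp\{-2Nk(\gamma B^2+2\sqrt\gamma B)\}.
$$
By Lemma 1, $\log p_k$ is a difference of two variables that each have variance $O(k)$. Hence
$$
\liminf k^{-1}E\log p_k\ge-2N(\gamma B^2+2\sqrt\gamma B).
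$$
Let $\gamma\to0$. ●

### 7.3 Lower Bound: Proof of Theorem 2

Fix $A>0$ and a template $g$ of mass at most $r$. Write $b=b_g$ and $g_0=g-E(g\mid u)$. Let $W=(v_0,V)$ be a uniform frame with $m+1$ columns, and put $c=(\sqrt A,-b^T)^T$.

Let $P_W$ be the model with $\Sigma=I$, $\sigma=1$, $\beta=\kappa Wc$ and error density
$$
\varphi(e)\{1+\kappa\lambda_ng_0(e,V^Tx)\},\qquad\lambda_n=\min\{1,\epsilon/(r\kappa)\}\to1.
$$
If $r=0$, then $g=0$ and we take $\lambda_n=1$. The density is at least $(1-\epsilon)\varphi$, so $P_W\in\mathcal P(\epsilon)$.

Write $w=(u_0,u)=W^Tx$. The log likelihood ratio of one observation against $\mathcal N(0,I_{k+1})$ is
$$
L_W=\kappa\,y\,c^Tw-\tfrac12\kappa^2(c^Tw)^2+\log\{1+\kappa\lambda_ng_0(y-\kappa c^Tw,u)\}.
$$
We have $|L_W|/\kappa\le C(1+y^2+|w|^2)$. By continuity of translation, $L_W/\kappa$ converges in every Gaussian $L^p$ to
$$
f^+=g_0+y\,c^Tw=f_g+\{E(g\mid e=y)-Eg\}+\sqrt A\,y\,u_0 .
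$$
Partition $M$ according to $(u_0,u)$. The kernel of $f^+$ is $\xi^+(M)=\xi_g(M_{11})+AM_{00}+\text{const}$.

Let $E_0$ denote expectation under $\mathcal N(0,I_{k+1})$. Since $E_0e^{L_W}=1$, we have $E_0L_W=-\kappa^2\xi^+(I)/2+o(\kappa^2)$. Also $E_{W_*}L_W=E_0L_W+E_0\{L_W(e^{L_{W_*}}-1)\}$. Hölder's inequality now gives, uniformly in the frames,
$$
\begin{aligned}
E_{W_*}L_W&=\kappa^2\{\xi^+(W_*^TW)-\xi^+(I)/2+o(1)\},\\
\operatorname{Cov}_{W_*}(L_W,L_{W'})&=\kappa^2\{\xi^+(W^TW')+o(1)\}.
\end{aligned}
$$
Apply Lemma 1 to $X=L_W/\kappa$, with the side information absorbed into $\pi$. It shows that (14) holds for the regression experiment, with $J=J^+$ formed from $\xi^+$. By (13) and (15),
$$
\liminf\operatorname{mmse}(0)\ge\min\{c^T(I-M)c:\ M\text{ maximizes }J^+\}.
$$

Fischer's inequality gives $\det(I-M)\le(1-M_{00})\det(I-M_{11})$, with equality only if $M$ is block diagonal. So the maximizers of $J^+$ are block diagonal, with $M_{00}=A/(1+A)$ and with $M_{11}$ a maximizer of $J_g$. The minimum above is therefore $A/(1+A)+v(g)$.

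Finally, $|\beta|=\kappa|c|$ under this prior. Projecting an estimator onto the ball of that radius does not increase its loss, and makes the loss at most $4|c|^2$. For $L\ge4|c|^2$, the truncated Bayes risk is thus at least $\operatorname{mmse}(0)$. Let $L\to\infty$ and then $A\to\infty$, and take the supremum over $g$. ●

### 7.4 The Limits in Theorem 4

Monotonicity of $R$ is clear from (5). Continuity is proved in Section 7.6.

*Upper bounds.* Let $g$ have mass at most $r$. Adding a function of $u$ changes neither $b_g$ nor $f_g$, so we may assume $E(g\mid u)\equiv r$.

Let $M$ attain (4), and suppose that $b_*=v(g)^{1/2}>0$. Put $d=(I-M)b_g/b_*$. Then
$$
d^Tb_g=b_*,\qquad|d|\le1,\qquad d^T(I-M)^{-1}d=1.
$$
Fix $\lambda\in(0,1)$. We have $\det(I-M-\lambda dd^T)=(1-\lambda)\det(I-M)$. Expanding the tensor powers shows that
$$
\xi_g(M+\lambda dd^T)\ge\xi_g(M)+\xi_g(\lambda dd^T).
$$
Since $M$ maximizes $J_g$, it follows that $\xi_g(\lambda dd^T)\le-\log(1-\lambda)$.

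Let $w$ be $\sqrt\lambda\,d^Tu$ plus independent normal noise, scaled so that $w$ is standard normal. Then
$$
0\le\bar g:=E(g\mid e,w)=E(g\mid e)+\sqrt\lambda\,b_*\,e\,w+\bar f.\tag{16}
$$
Here $\bar f=E(f_g\mid e,w)$ is orthogonal to $ew$, and $\|\bar f\|^2=\xi_g(\lambda dd^T)\le-\log(1-\lambda)$. Also $E(\bar g\mid w)=r$.

For small $r$, let $\chi$ be $e$ clipped at $\pm c_r$, where $c_r^2=4\log(1/r)$. Then $\|e-\chi\|\le e^{-c_r^2/4}=r$. Multiply (16) by $\chi w$ and take expectations to get
$$
\sqrt\lambda\,b_*\,E(e\chi)\le c_r\,r\sqrt{2/\pi}+r\|\bar f\|.
$$

For large $r$, integrate (16) over $\{ew<0,\ |w|>c_r\}$, where now $c_r^2=(4-\alpha)\log r$ with $\alpha>0$ small. This gives
$$
\sqrt\lambda\,b_*\sqrt{2/\pi}\,\varphi(c_r)\le r\,\bar\Phi(c_r)+\|\bar f\|\,\bar\Phi(c_r)^{1/2}.
$$
Hence $\sqrt\lambda\,b_*\sqrt{2/\pi}\le r/c_r+O(r^{1-\alpha/4})$.

Letting $\lambda\to1$ and $\alpha\to0$ proves both upper bounds. In particular, $R$ is finite.

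*Lower bounds.* When $m=1$, a maximizer satisfies $J_g(M)\ge J_g(0)=0$. Thus $M^2/2\le\|f_g\|^2$, and
$$
v(g)\ge(1-\sqrt2\,\|f_g\|)\,b_g^2.
$$
The right side is continuous in $L^2$. By truncation, we may therefore use unbounded square-integrable $g$ to bound $R$ from below.

For small $r$, take
$$
g=r\,1\{e\operatorname{sign}(u)>c_r\}/\bar\Phi(c_r),\qquad c_r^2=(4-\alpha)\log(1/r).
$$
Then $\|f_g\|^2\le r^2/\bar\Phi(c_r)\to0$ and $b_g\ge c_r\,r\sqrt{2/\pi}$. Let $\alpha\to0$.

For large $r$, take
$$
g=r\sqrt{\pi/2}\,\{|e|+e\,\chi(u)/c_r\},\qquad c_r^2=4\log r,
$$
with $\chi$ again clipping at $\pm c_r$. This function is nonnegative and has mass $r$. Moreover,
$$
\|f_g\|\le r\sqrt{\pi/2}\,e^{-c_r^2/4}/c_r\to0,\qquad b_g^2\sim\frac{\pi r^2}{8\log r}.\quad ●
$$

### 7.5 Arbitrary Contamination

The next lemma reduces arbitrary contamination to a template. Its proof is an energy argument like that of Lovász and Szegedy (2007).

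**LEMMA 4.** *Let $g_n$ be uniformly bounded functions on $\mathbb R\times\mathbb R^k$, with $k\to\infty$, and let $\delta_0>0$. Along a subsequence, there are frames $V_*$ with a fixed number of columns such that $E(g_n\mid e,V_*^Tx=u)$ converges weakly in $L^2$ to a function $h$. Moreover, for every fixed $F\in L^2$ of any dimension,*
$$
\limsup\ \sup_V|(g_n-h_{V_*},F_V)|\le\delta_0\|F\|.
$$

*Proof.* Consider all weak limits of this form, over all subsequences, dimensions and frames. Their squared norms have a finite supremum. Choose $h$ within $\delta_0^2$ of it, and pass to the corresponding subsequence.

Suppose that the bound fails along frames $V_n$. Extend $V_*$ to a frame $W_n$, with a fixed number of columns, whose span contains $V_n$. Write $V_n=W_nO_n$. Along a further subsequence, $O_n\to O$, and the conditional expectations of $g_n$ given $(e,W_n^Tx)$ converge weakly to some $h'$.

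Now $h$ is a conditional expectation of $h'$. Therefore $\|h'-h\|^2=\|h'\|^2-\|h\|^2\le\delta_0^2$. Since $F_{O_n}\to F_O$ in $L^2$, the inner product tends to $(h'-h,F_O)$. This is at most $\delta_0\|F\|$ in absolute value, a contradiction. ●

**PROPOSITION 1.** *There is an absolute constant $C_0$ with the following property. If (A1) and (A2) hold and $\epsilon\le\bar r\kappa$, then*
$$
\sup_{P\in\mathcal P(\epsilon)}P\{\ell(T_{\eta,\bar r})>(1+C_0\eta)\,R((1-\eta)r)\}\to0.
$$

*Proof.* Condition on the pilot sample. It suffices to consider an arbitrary sequence of models and of pilot values satisfying (6), and to prove the claim along a subsequence. Write $\widetilde x=\operatorname{Cov}(\widetilde x)^{1/2}x^\circ$, so that $x^\circ$ is standard normal. Inner products are taken in the variables $(e,x^\circ)$.

*Step 1: Choice of template.* The pair $(z,\widetilde x)$ is a mixture of two components.

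- With probability $1-\epsilon$ it is centered normal. Its covariance is $I+O(\kappa)$ in operator norm, and $\operatorname{Cov}(\widetilde x,z)=\Delta+O(\kappa^2)$.
- With probability $\epsilon$ it is an outlier. Then $\widetilde x$ has the same law as before. Because of the added noise, $z$ has a conditional density bounded by $1/\eta$.

Redistribute the outliers' conditional probability on $|z|>\tau$ in proportion to $\varphi$. This does not change the expectation of any flat function. Let $g_n(e,x^\circ)$ be $\epsilon/\kappa_1$ times the resulting density, divided by $\varphi(e)$.

Then $g_n$ is flat and nonnegative, and is bounded by a constant $G_0=G_0(\eta,\bar r)$. Also
$$
E(g_n\mid x^\circ)=\epsilon/\kappa_1\to\rho=r\sqrt{1-2\eta}\le(1-\eta)r.
$$
Apply Lemma 4 with $\delta_0=\delta_*/\{32N(G_0+1)\}$. The limit $h$ is flat, takes values in $[0,G_0]$, and has $E(h\mid u)\equiv\rho$.

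Choose $g\in\mathcal T$ of mass at most $\rho$ with $\|g-h\|\le\delta_0$. For large $n$, the estimator uses this $g$. Write $b=b_g$ and $f=f_g$, and let $F$ be as in (8). For every fixed $F'\in L^2$,
$$
\sup_V|(g_n-g_{V_*},F'_V)|\le2\delta_0\|F'\|+o(1).\tag{17}
$$

*Step 2: Means and covariances.* The function $F$ is flat, and $E(F\mid e)=E(F\mid u)=0$. We have $f=F-(e-\psi)b^Tu$, and $e-\psi$ is orthogonal to every flat function. Consequently
$$
\begin{gathered}
E(F\,e\,u)=E(F\,\psi\,u)=\omega b,\qquad(g_{V_*},F_V)=\xi_g(V_*^TV),\\
(F_V,F_{V'})=\xi_g(V^TV')-\omega\,b^TV^TV'b.
\end{gathered}\tag{18}
$$
In particular, $\|F\|\le\|g\|\le G_0+1$.

Put $X(V)=F(z,V^T\widetilde x)$. Under the normal component, expand the density of $(z,V^T\widetilde x)$ about the standard normal density. Only the cross-covariance contributes at first order, so this component contributes $\omega\,b^TV^T\Delta+O(\kappa^2)$ to $EX(V)$. Since $F$ is Lipschitz in $u$, the outliers contribute $\kappa_1(g_n,F_V)+O(\kappa^2)$. By (17) and (18), uniformly in $V$,
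$$
|EX(V)/\kappa_1-\xi_g(V_*^TV)|\le\omega BK+2\delta_0(G_0+1)+o(1).\tag{19}
$$

We can couple $z$ with a standard normal $e$, independent of $x^\circ$, so that $P(z\ne e)=O(\kappa)$. Then $X(V)-F_V(e,x^\circ)\to0$ in $L^2$, uniformly in $V$. So, uniformly in $V$ and $V'$,
$$
|\operatorname{Cov}\{X(V),X(V')\}-\xi_g(V^TV')|\le\omega B^2+o(1).\tag{20}
$$
The same coupling applies to $\psi(z)\,d^T\widetilde x$, uniformly over bounded $d$.

For unit vectors $d$, the expansion used for (19) gives
$$
d^TEU=(1-\omega)\,d^T\Delta+\kappa_1(g_n,\psi\,d^Tx^\circ)+O(\kappa^2).
$$
By (7) and (17), for large $n$,
$$
|EU-\Delta-\kappa_1V_*b|\le\eta\kappa_1.\tag{21}
$$

Put $Z=(U-EU)/\kappa_1$. Then $E|Z|^2\le k^{-1}E\{\psi(z)^2|\widetilde x|^2\}\le1+o(1)$. Expanding the square shows that $\operatorname{Var}|Z|^2=O(1/k+1/n_1)$. Hence $|Z|^2\le1+o_P(1)$.

*Step 3: The list contains a good candidate.* Apply Lemma 1, with sample size $n_1$, to $\sum_{l\le N}X(V^l)$ and its counterpart in the Gaussian experiment. Do this once over the set $\mathcal B$ of Lemma 3 and once over all $N$-tuples. By Lemma 3, (19), (20) and (7),
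$$
\begin{aligned}
-k^{-1}\log\mu_g^N(\mathcal B)&\le2N\{\omega BK+2\delta_0(G_0+1)\}+2N^2\omega B^2+o_P(1)\\
&\le\delta_*/4+o_P(1).
\end{aligned}\tag{22}
$$

For an $N$-tuple, let $d=V_*b-N^{-1}\sum_lV^lb$, so that $|d|\le2B$. Note that
$$
k\,Z^Td=\kappa_1\sum_{\rm main}\big[\psi(z_i)\,d^T\widetilde x_i-E\{\psi(z)\,d^T\widetilde x\}\big].
$$
Let $\lambda=\eta/(8B^2)$. Add $\lambda$ times the bracketed term to $\sum_lX(V^l)$. This leaves the mean unchanged. By (18), it changes the covariance by at most $4\lambda^2B^2+4N\omega B^2+o(1)$. Lemma 1 and Markov's inequality give
$$
\begin{aligned}
k^{-1}\log\mu_g^N(Z^Td>\eta)&\le-\lambda\eta+4\lambda^2B^2+4N\omega B^2+o_P(1)\\
&\le-7\delta_*/8+o_P(1).
\end{aligned}\tag{23}
$$

By (22) and (23), with probability tending to one, the set $\mathcal B\cap\{Z^Td\le\eta\}$ has $\mu_g^N$-probability at least $e^{-\delta k/2}$. Since $\lceil e^{\delta k}\rceil$ tuples are drawn, one of them lies in this set with probability tending to one. For that tuple,
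$$
|Z+d|^2\le1+v(g)+4\eta+o_P(1).
$$
By (9) and (21), its candidate satisfies
$$
|\theta-\Delta|/\kappa_1\le\{R((1-\eta)r)+4\eta\}^{1/2}+\eta+o_P(1).\tag{24}
$$
If this candidate is discarded, then $|\theta-\Delta|\ge K\kappa\ge|\Delta|$. In that case the candidate $0$ also satisfies (24).

*Step 4: Validation.* The list is independent of the validation sample. For a unit vector $d$, the normal component contributes $d^T\Delta+O(\kappa^2)$ to $E\widehat D(d)$. The outliers contribute at most
$$
\epsilon\,P(|d^T\widetilde x|>t)/a\le\{1+o(1)\}\,\bar r\kappa\sqrt{\pi/2}\,/\,t\le\eta\kappa/(32K).
$$
By Hoeffding's inequality, $|\widehat D(d)-E\widehat D(d)|>\eta\kappa/(16K)$ has probability at most $2e^{-2\delta k}$. There are at most $1+k\lceil e^{\delta k}\rceil$ candidates. So, with probability tending to one, $|\widehat D(d)-d^T\Delta|\le\eta\kappa/(8K)$ in all their directions.

The selection criterion then differs from $|\theta-\Delta|^2-|\Delta|^2$ by at most $\eta\kappa^2/2$. Therefore $|\widehat\theta-\Delta|^2$ exceeds the minimum over the list by at most $\eta\kappa^2$.

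Finally, (6) gives
$$
\ell(T_{\eta,\bar r})=\{1+\eta^2+o(1)\}\,|\widehat\theta-\Delta|^2/\kappa^2,
$$
and $\kappa_1^2/\kappa^2\to1/(1-2\eta)$. The proposition follows from (24) and $R\ge1$. ●

### 7.6 Proof of Theorem 3 and Continuity of the Risk

Theorem 2 and Proposition 1 together give
$$
R(r)\le(1+C_0\eta)\,R((1-\eta)r)\qquad\text{for all }r\text{ and all }\eta\le1/4.
$$
Since $R$ is finite and nondecreasing, it is continuous on $(0,\infty)$. Continuity at zero follows from Section 7.4. This completes the proof of Theorem 4.

Fix $j\ge4$. We claim that (10) holds eventually along any sequence satisfying (A1). If not, choose violating values of $\epsilon$, and pass to a subsequence on which $\epsilon/\kappa\to r'$. Eventually $R((1-1/j)r')\le R(\epsilon/\kappa)$, so Proposition 1 is contradicted.

Thus $j(n,k)\to\infty$. By (10) and the continuity of $R$, the conclusion of Theorem 3 holds for $T$.

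It remains to show that $\widehat\beta=T$ with probability tending to one, uniformly over $\mathcal P(\epsilon)$. We have $n^{-1}\sum_i\{x_i^T(T-\beta)\}^2=o_P(\sigma^2)$, and more than 90% of the errors satisfy $|e_i|\le2$ with probability tending to one. Since $n_{\rm G}/n\to1/2$, it follows that $S(T)\le3\sigma$ with probability tending to one.

For every $\beta'$, we have $P(|y-x^T\beta'|\le\sigma/4)\le0.2+\epsilon$. The Vapnik–Chervonenkis inequality and $k/n\to0$ then give $S(\beta_S)\ge\sigma/4$ with probability tending to one. So the first case of (11) applies. ●
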